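# Second-Order Coupling-Sensitive Rates for Flow Matching: Sublinear and Dimension-Free Euler Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow matching moves a source distribution to a target along paths set by a coupling. For the Gaussian-smoothed interpolation, Guan, Balasubramanian and Kasiviswanathan showed that a score-corrected Euler sampler reaches KL error $\varepsilon^2$ in $O(d(\kappa^2/\varepsilon^2+\kappa))$ steps, where $\kappa$ is the $L^5$ displacement of the coupling divided by the smoothing level. We prove that $O(d^{1/2}\kappa^{3/2}/\varepsilon)$ steps suffice for the same sampler under the same assumptions. An asymptotic lower bound, valid for every noise level, shows that the powers of $\kappa$ and $\varepsilon$ are optimal in each fixed dimension $d\ge2$. Drawing the smoothing level at random reduces $d^{1/2}$ to $d^{1/4}$. Some dependence on $d$ is unavoidable at a fixed smoothing level. If the smoothing variance instead grows linearly in time, the sampler needs no score, and $O((\kappa^2+\kappa^{5/2})/\varepsilon)$ steps suffice in every dimension.

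## 1 Introduction

In counterfactual generation, the observed outcomes are often close to the outcomes one wants to generate. Flow matching can exploit this by pairing a source point $Y_0\in\mathbb R^d$ with a nearby target point $Y_1$ and learning to predict the displacement $D=Y_1-Y_0$. The number of sampling steps should then be governed by the moments
$$D_p=(\mathbb E|D|^p)^{1/p},$$
with no regularity assumed of either distribution.

Guan et al. (2026) proved a guarantee of this kind. They smooth the linear interpolation with Gaussian noise of variance $\sigma^2$ and discretize a score-corrected SDE with step $h$. Write $\kappa=D_5/\sigma$. With exact fields and tuned noise, their Theorem 1 bounds the KL error by a multiple of
$$hd\kappa^2+h^2d^2\kappa^3 .$$
The other stochastic-sampler bounds we know for general couplings are also first order in $h$, with at least quadratic dependence on $d$ (Liu et al., 2025; Gentiloni Silveri et al., 2026; Han, 2026). Appendix A compares them.

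Two obstacles stand in the way of a better rate. First, comparing the sampler with the exact SDE charges for the Brownian fluctuation of the drift within each step, at a total cost of order $h$. We avoid this cost with the transport-then-noise comparison that Jain and Zhang (2025) used for diffusion models. Second, the remaining error is the acceleration of the transport, and bounding its posterior covariances directly loses powers of $d$. We bound the acceleration by the rate at which the fourth moment of the drift decays under further smoothing. The integral of this rate over smoothing levels is at most the fourth moment itself.

We obtain the following results.

- **Second-Order, Sublinear Discretization Theory.** For the sampler of Guan et al., the error is $O(h^2d\kappa^3)$ (Theorem 1). Averaged over the smoothing level it is $O(h^2\sqrt d\,\kappa^3)$, and four moments suffice (Theorem 2).
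- **Dimension-Free Sampling Without a Score.** With linearly growing smoothing variance, the error is $O(h^2(\kappa^4+\kappa^5))$ for every coupling and every $d$ (Theorem 3).
- **Lower Bounds.** No noise level improves the order $h^2\kappa^3$ of the score-corrected sampler (Theorem 4). At a fixed smoothing level, no noise level makes it dimension-free (Proposition 1). Both statements concern the law of the output.

## 2 Problem Setup and Method

This section defines the interpolation, with its smoothing variance as a second parameter, and then the two samplers.

### 2.1 Gaussian-Smoothed Interpolation

Let $(Y_0,Y_1)$ be any coupling on $\mathbb R^d\times\mathbb R^d$, and let $G\sim\mathcal N(0,I_d)$ be independent of it. For $t\in[0,1]$ and $r>0$, let $q_{t,r}$ be the density of
$$X_{t,r}=Y_0+tD+\sqrt r\,G .$$
The velocity and score fields are
$$v_{t,r}(x)=\mathbb E[D\mid X_{t,r}=x],\qquad s_{t,r}(x)=\nabla\log q_{t,r}(x)=-r^{-1/2}\,\mathbb E[G\mid X_{t,r}=x].$$
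We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm. The symbols $\lesssim$ and $\gtrsim$ hide universal constants only.

### 2.2 Score-Corrected and Score-Free Samplers

Fix $\sigma,\tau>0$, and put $h=1/N$ and $t_k=kh$. Both samplers start from $\widehat Z_0\sim q_{0,\sigma^2}$ and iterate
$$\widehat Z_{k+1}=\widehat Z_k+h\Big(\widehat v_k+\frac\lambda2\widehat s_k\Big)(\widehat Z_k)+\tau\sqrt h\,G_k .$$
The $G_k$ are fresh standard Gaussian vectors, and $\widehat v_k,\widehat s_k$ are Borel estimates of $v_{t_k,r_k},s_{t_k,r_k}$.

- The **score-corrected sampler** has $\lambda=\tau^2$ and $r_k=\sigma^2$. It is Algorithm 1 of Guan et al.
- The **score-free sampler** has $\lambda=0$ and $r_k=\sigma^2+\tau^2t_k$. It only requires regressing $D$ on $X_{t_k,r_k}$.

Both belong to the stochastic-interpolant family of Albergo et al. (2025), and both satisfy
$$r_{k+1}=r_k-\lambda h+\tau^2h. \tag{1}$$
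We measure the error by
$$\mathcal K_N=\operatorname{KL}\big(q_{1,r_N}\,\|\,\mathcal L(\widehat Z_N)\big).$$

## 3 Coupling-Dependent Sampling Guarantees

We first treat a fixed smoothing level, then random and growing levels, and finally lower bounds. The proofs are in Appendices C–E.

### 3.1 Finite-Step Sampling at a Fixed Smoothing Level

**Assumption 1 (Integrated Estimation Error).** The quantities
$$\varepsilon_{\rm vel}^2=h\sum_{k=0}^{N-1}\int|\widehat v_k-v_{t_k,r_k}|^2q_{t_k,r_k},\qquad \varepsilon_{\rm score}^2=h\sum_{k=0}^{N-1}\int|\widehat s_k-s_{t_k,r_k}|^2q_{t_k,r_k}$$
are finite. When $\lambda=0$ we set $\varepsilon_{\rm score}=0$.

For the score-corrected sampler, this is Assumption 1 of Guan et al.

**Theorem 1 (Second-Order KL Sampling Bound).** *Suppose that Assumption 1 holds, $D_5<\infty$, and $h\tau^2\le\sigma^2/2$. The score-corrected sampler satisfies*
$$\mathcal K_N\le\frac{2\varepsilon_{\rm vel}^2}{\tau^2}+\frac{\tau^2\varepsilon_{\rm score}^2}{2}+\frac{20\,h^2\sqrt d}{\sigma^2\tau^2}\Big(D_5+\frac{\tau^2\sqrt{2d}}{\sigma}\Big)^4 .$$

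The estimation terms are those of Guan et al. Of their five discretization terms, three disappear, including both terms of order $h$. The other two shrink by a factor of order $\sqrt d$. The step condition loses little, since their bound exceeds $900$ when it fails.

**Remark 1 (Coupling-Dependent Scaling).** With exact fields and $\tau^2=\sigma D_5/\sqrt{2d}$, Theorem 1 gives
$$\mathcal K_N\le 460\,d\kappa^3/N^2 .$$
For $\varepsilon\le1$, the choice $N=\lceil22\sqrt d\,\kappa^{3/2}/\varepsilon\rceil$ meets the step condition and gives $\mathcal K_N\le\varepsilon^2$. The earlier count $d(\kappa^2/\varepsilon^2+\kappa)$ is at least $2d\kappa^{3/2}/\varepsilon$. The gain is therefore at least of order $\sqrt d$, even when $\kappa$ grows with $d$.

**Remark 2 (End-to-End Counterfactual Generation).** Theorem 2 of Guan et al. reaches $W_1$ error $\varepsilon$ in fixed dimension with $\sigma\asymp\varepsilon$ and $\tau^2=\sigma\overline D_5/d$, where $\overline D_5$ bounds $D_5$. Its proof needs discretization error $O(\varepsilon^4)$ and $h\tau^2\le2\sigma^2$. By Theorem 1, both hold once $N$ is of order $(\overline D_5/\sigma)^{3/2}\varepsilon^{-2}+\overline D_5/\sigma$. For fixed $\overline D_5$, the step count falls from $\varepsilon^{-6}$ to $\varepsilon^{-7/2}$ at the same sample size.

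### 3.2 Random Smoothing and Dimension-Free Sampling

The factor $\sqrt d$ in front of the last term of Theorem 1 is not needed for most values of $\sigma$.

**Theorem 2 (Random Smoothing Level).** *Let $D_4<\infty$. For either sampler, fix $\sigma_0,\tau>0$ with $h\lambda\le\sigma_0^2/2$, and draw $\sigma^2$ uniformly from $[\sigma_0^2,2\sigma_0^2]$. There is a function $\Delta(\sigma)\ge0$, not depending on the learned fields, such that under Assumption 1*
$$\mathcal K_N\le\frac{2\varepsilon_{\rm vel}^2}{\tau^2}+\frac{\lambda^2\varepsilon_{\rm score}^2}{2\tau^2}+\Delta(\sigma),\qquad \mathbb E\,\Delta(\sigma)\le\frac{6h^2}{\sigma_0^2\tau^2}\Big(D_4+\frac{\lambda\sqrt{2d}}{\sigma_0}\Big)^4 .$$

The draw can be made once, before training. Put $\kappa_4=D_4/\sigma_0$.

- For the score-corrected sampler, $\tau^2=\sigma_0D_4/\sqrt{2d}$ gives $\mathbb E\Delta\le140\sqrt d\,\kappa_4^3/N^2$. Thus $O(d^{1/4}\kappa_4^{3/2}/\varepsilon)$ steps suffice.
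- For the score-free sampler, $\tau=\sigma_0$ gives $\mathbb E\Delta\le6\kappa_4^4/N^2$. Thus $O(\kappa_4^2/\varepsilon)$ steps suffice.

To obtain a nonrandom target, add Gaussian noise to the output to raise the smoothing variance to the largest possible value of $r_N$. Data processing preserves the bound.

With five moments, the score-free sampler is dimension-free without randomization.

**Theorem 3 (Dimension-Free KL Sampling Bound).** *Suppose that Assumption 1 holds, $D_5<\infty$, and $N\ge2$. For every $d$ and $\sigma$, the score-free sampler with $\tau=\sigma$ satisfies*
$$\operatorname{KL}\big(\mathcal L(Y_1+\sqrt2\sigma G)\,\|\,\mathcal L(\widehat Z_N)\big)\le\frac{32\,\varepsilon_{\rm vel}^2}{\sigma^2}+\frac{330}{N^2}\Big(\frac{D_4^4}{\sigma^4}+\frac{16D_5^5}{\sigma^5}\Big).$$

Replacing $\sigma$ by $\sigma/\sqrt2$ gives exactly the target of Theorem 1.

### 3.3 Lower Bounds for the Score-Corrected Sampler

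In this subsection the sampler is score-corrected and its fields are exact.

**Theorem 4 (Optimality in Step Size and Displacement).** *There is a universal $c>0$ such that, for all $d\ge2$, $\kappa\ge4$ and $\sigma,\tau>0$,*
$$\liminf_{N\to\infty}N^2\sup\mathcal K_N\ \ge\ c\big(\kappa^3+\min\{\kappa^4,\ d^{1/3}\kappa^{8/3}\}\big).$$
*The supremum is over couplings with $|D|\le\kappa\sigma$ almost surely.*

Together with Remark 1, this shows that in each fixed dimension $d\ge2$, the worst-case coefficient of $N^{-2}$ under the best noise level has order exactly $\kappa^3$.

**Proposition 1 (Fixed Smoothing Is Not Dimension-Free).** *Fix $N\ge1$ and $\sigma,\kappa>0$. There are couplings, one in each dimension $d$, with $D_5\le\kappa\sigma$ and $\inf_{\tau>0}\mathcal K_N\to\infty$ as $d\to\infty$.*

## 4 Conclusion

Displacement moments alone give second-order KL accuracy for Euler sampling of a smoothed interpolation. The score-corrected sampler needs a sublinear number of steps in $d$, with optimal dependence on accuracy and displacement. Letting the smoothing grow removes both the score and the dimension.

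We have not determined the optimal power of $d$ in Theorems 1 and 2, or of $\kappa$ in Theorem 3. Theorem 4 holds $\tau$ fixed as $N\to\infty$. We prove no new statistical rates for the fields.

# Appendix

## A Additional Related-Work Details

The table lists the number of Euler steps needed for KL error $\varepsilon^2$. It shows the explicit dependence on $d$ and $\varepsilon$, with moments, smoothing and stopping parameters held fixed. The first three works use other interpolants, so our theorems do not imply theirs.

| Work | Setting | Assumption | Steps |
|---|---|---|---|
| Liu et al. (2025) | general interpolant | eighth displacement moment | $d^2/\varepsilon^2$ |
| Gentiloni Silveri et al. (2026) | Brownian bridge | eighth endpoint and score moments | $d^3/\varepsilon^2$ |
| Han (2026) | Brownian bridge | $D_4<\infty$ | $d^2/\varepsilon^2$ |
| Guan et al. (2026) | score-corrected | $D_5<\infty$ | $d/\varepsilon^2$ |
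| **Theorem 1** | score-corrected | $D_5<\infty$ | $d^{1/2}/\varepsilon$ |
| **Theorem 2** | score-corrected, random $\sigma$ | $D_4<\infty$ | $d^{1/4}/\varepsilon$ |
| **Theorem 3** | score-free | $D_5<\infty$ | $1/\varepsilon$ |

Han also obtains $d/\varepsilon^2$ steps for Markov bridges or source-conditioned drifts, and a terminal $O(N^{-2})$ bound for one particular coupling. Second-order KL bounds for smooth drifts go back at least to Mou et al. (2022).

For diffusion models, Benton et al. (2024) obtain $\widetilde O(d/\varepsilon^2)$ steps and Jain and Zhang (2025) obtain $\widetilde O(d/\varepsilon)$. More elaborate samplers improve the dependence on accuracy (Chen et al., 2026; Jain and Yin, 2026) or on dimension (*Score Accuracy and the Query Complexity of Diffusion Sampling*, arXiv:2612.27482). These results concern the Gaussian noising of a single distribution and do not cover general couplings.

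## B Reader's Guide and Proof Roadmap

**Upper Bounds.** Lemma 1 bounds the error of one transport step by its acceleration. Following that step with noise, as Jain and Zhang (2025) do, gives a comparison chain with the correct marginals.

Lemma 2 bounds the acceleration. Its part (ii) extends their dissipation identity for powers of the score to drifts containing an arbitrary velocity field. We use the dissipation in three ways:

1. Theorem 1 bounds it at a single smoothing level, using the fact that $|G|^2$ fluctuates by only $\sqrt d$.
2. Theorem 2 averages it over levels, a device familiar from stochastic localization (El Alaoui and Montanari, 2021).
3. Theorem 3 telescopes it along the smoothing schedule. The comparison chain uses a slightly less noisy observation than the sampler sees, so the averaging takes place only in the proof.

Gaussian-mixture comparison chains appear in Reeves and Pfister (2025) and Han (2026). Lemma 3 is a variant of Han's entropy estimate, and Jain and Yin (2026) prove a related bound in the opposite KL direction.

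**Lower Bounds.** Theorem 4 uses a stationary periodic flow whose Euler error has a slowly varying component that diffusion does not remove. The tools are the expansion of Talay and Tubaro (1990) and a homogenization corrector (Bensoussan et al., 1978). Proposition 1 builds on Example 1 of Guan et al.

## C Proof of Theorems 1 and 2

Assume $D_4<\infty$ and fix $\lambda\ge0$. Define the drift and its acceleration by
$$b=v+\tfrac\lambda2s,\qquad a=(\partial_t-\lambda\partial_r)b+(\nabla b)b .$$
Derivatives of the Gaussian kernel are bounded and $D_2<\infty$, so dominated convergence shows that $b$ is $C^1$ in $(t,r,x)$. With all fields evaluated at $X_{t,r}$, put
$$A(t,r)=\mathbb E|a|^2,\qquad J(t,r)=2\,\mathbb E|(\nabla b)b|^2,\qquad F(t,r)=\mathbb E|b|^4,$$
and let $w_p=D_p+\lambda\sqrt{d/r}$.

### C.1 Comparison With an Exact Chain

Let $\widehat K_k$ be the sampler's transition kernel. Suppose that kernels $K_k$ carry $q_{t_k,r_k}$ to $q_{t_{k+1},r_{k+1}}$. The chain rule and data processing give
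$$\mathcal K_N\le\sum_{k=0}^{N-1}\int\operatorname{KL}\big(K_k(x,\cdot)\,\|\,\widehat K_k(x,\cdot)\big)\,q_{t_k,r_k}(x)\,dx. \tag{2}$$

**Lemma 1 (One Transport Step).** *Let $t+h\le1$ and $r>\lambda h$. There is a Borel map $T$ pushing $q_{t,r}$ to $q_{t+h,r-\lambda h}$ such that, for $X\sim q_{t,r}$,*
$$\mathbb E|T(X)-X-hb_{t,r}(X)|^2\le\frac{h^3}{3}\int_0^hA(t+u,r-\lambda u)\,du .$$

*Proof.* We have $\partial_tq=-\operatorname{div}(qv)$ and $\partial_rq=\frac12\Delta q=\frac12\operatorname{div}(qs)$. Hence $p_u=q_{t+u,r-\lambda u}$ solves $\partial_up+\operatorname{div}(pb)=0$.

This curve is narrowly continuous. The field is locally bounded and locally Lipschitz in $x$, uniformly in $u$, and $\int_0^h\!\int|b|p_u<\infty$. Under these conditions, the flow of $b$ exists on $[0,h]$ from $p_0$-almost every point and pushes $p_0$ to $p_u$ (Ambrosio et al., 2008, Proposition 8.1.8).

Let $T$ be the time-$h$ flow map. Along a trajectory $x_u$ we have $\ddot x_u=a$, so
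$$x_h-x_0-h\dot x_0=\int_0^h(h-u)\,a\,du.$$
Apply Cauchy–Schwarz and take expectations. ∎

Let $T_k$ be the map of Lemma 1 at $(t_k,r_k)$, and take $K_k(x,\cdot)=\mathcal N(T_k(x),\tau^2hI_d)$. By (1), these kernels have the required marginals. With $\widehat b_k=\widehat v_k+\frac\lambda2\widehat s_k$, the divergence in (2) equals
$$\frac{|T_k(x)-x-h\widehat b_k(x)|^2}{2\tau^2h}\le\frac{|T_k(x)-x-hb(x)|^2+h^2|b(x)-\widehat b_k(x)|^2}{\tau^2h}.$$
Summing over $k$ gives
$$\mathcal K_N\le\frac{2\varepsilon_{\rm vel}^2}{\tau^2}+\frac{\lambda^2\varepsilon_{\rm score}^2}{2\tau^2}+\Delta(\sigma),\qquad \Delta(\sigma):=\frac{h^2}{3\tau^2}\sum_{k=0}^{N-1}\int_0^hA(t_k+u,r_k-\lambda u)\,du. \tag{3}$$

### C.2 Acceleration and Dissipation Bounds

**Lemma 2 (Acceleration Is Controlled by Dissipation).** *We have $0\le F\le w_4^4$, and:*

- *(i) $A(t,r)\le8w_4^4/r+J(t,r)$.*
- *(ii) $\int_{r}^{r'}J(t,\zeta)\,d\zeta\le F(t,r)-F(t,r')$ for $r<r'$. In particular, $F$ is nonincreasing in $r$.*
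- *(iii) If $D_5<\infty$, then $J(t,r)\le22\sqrt d\,w_5^4/r$.*
- *(iv) If $D_5<\infty$ and $\lambda=0$, then $|F(t,r)-F(t',r)|\le11D_5^5\,|t-t'|/\sqrt r$.*

*Proof.* Put
$$\mu=\frac{\lambda}{2\sqrt r},\qquad W=D-\mu G,\qquad H=|G|^2-d,$$
and write $\mathbb E_x$ for expectation given $X_{t,r}=x$. Then $b=\mathbb E_xW$ and $w_p=D_p+2\mu\sqrt d$.

We use the Gaussian moments
$$\mathbb E|G|^6=d(d+2)(d+4),\quad \mathbb EH^4=12d^2+48d,\quad \mathbb EH^6=120d^3+2080d^2+3840d.$$
Given $D$, the variable $D\cdot G$ is $\mathcal N(0,|D|^2)$. For $p\in\{4,5\}$, it follows that
$$\|G\|_p\le2\sqrt d,\qquad\|D\cdot G\|_p\le\tfrac32D_p,\qquad\|H\|_4\le3\sqrt d,\qquad\|H\|_5\le5\sqrt d. \tag{4}$$
In particular $\|b\|_p\le\|W\|_p\le w_p$, which bounds $F$.

*Step 1: posterior derivatives.* Hold $x,Y_0,Y_1$ fixed, so that $G=(x-Y_0-tD)/\sqrt r$. Let $\varphi$ be the $\mathcal N(0,rI_d)$ density at $x-Y_0-tD$. Then $q=\mathbb E\varphi$, $qb=\mathbb E[W\varphi]$, and
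$$\partial_t\log\varphi=\frac{D\cdot G}{\sqrt r},\qquad\partial_r\log\varphi=\frac H{2r},\qquad\partial_tW=\frac{\mu D}{\sqrt r},\qquad\partial_rW=\frac{\mu G}r. \tag{5}$$
The quotient rule gives
$$\sqrt r\,(\partial_t-\lambda\partial_r)b=\mu\,\mathbb E_x[D-2\mu G]+\operatorname{Cov}_x(W,\ D\cdot G-\mu H).$$
The first term has $L^2$ norm at most $\mu w_4\le w_4^2/2$. By Cauchy–Schwarz, Jensen and (4), the second has $L^2$ norm at most
$$\|W\|_4\,\|D\cdot G-\mu H\|_4\le\tfrac32w_4^2.$$
Thus $\mathbb E|(\partial_t-\lambda\partial_r)b|^2\le4w_4^4/r$, and (i) follows.

In Steps 2 and 3 we assume that $(Y_0,Y_1)$ is bounded. Then $q$ has Gaussian tails, and $b$ and its derivatives grow at most polynomially. We may therefore differentiate under integrals and integrate by parts.

*Step 2: dissipation.* Both $q$ and $qb=\mathbb E[D\varphi]+\frac\lambda2\nabla q$ solve the heat equation in $r$. Hence $\partial_rb=\frac12\Delta b+(\nabla b)s$, and for smooth $\Psi$,
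$$\big(\partial_r-\tfrac12\Delta\big)\big(q\Psi(b)\big)=-\frac q2\sum_{i=1}^d(\partial_ib)^\top\nabla^2\Psi(b)\,\partial_ib .$$
Take $\Psi(b)=|b|^4$, whose Hessian dominates $4|b|^2I_d$. Integration over $x$ gives
$$-\partial_rF\ge2\,\mathbb E\big[|b|^2\|\nabla b\|_{\rm F}^2\big]\ge J. \tag{6}$$
This proves (ii).

*Step 3: differentiating $F$ directly.* Since $F=\int|qb|^4/q^3$, its derivative in either parameter is
$$\partial F=\int\Big(4|b|^2\,b\cdot\partial(qb)-3|b|^4\,\partial q\Big).$$
By (5),
$$2r\,\partial_rF=\mathbb E\big[(4|b|^2\,b\cdot W-3|b|^4)H\big]+8\mu\,\mathbb E\big[|b|^2\,b\cdot G\big].$$
Hölder's inequality bounds the absolute value of the right side by
$$7w_5^4\|H\|_5+8w_4^3\,\mu\|G\|_4\le43\sqrt d\,w_5^4.$$
With (6), this proves (iii). When $\lambda=0$, the same calculation in $t$ gives
$$\sqrt r\,|\partial_tF|=\big|\mathbb E[(4|v|^2\,v\cdot D-3|v|^4)\,D\cdot G]\big|\le7D_5^4\,\|D\cdot G\|_5\le11D_5^5,$$
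which proves (iv).

*Step 4: unbounded endpoints.* Condition the coupling on $|Y_0|+|Y_1|\le n$ and let $n\to\infty$. The displacement moments converge, and $q,b,\nabla b$ converge pointwise. By Jensen's inequality, the truncated $q|b|^4$ is eventually at most $2\,\mathbb E[|W|^4\varphi]$, which is integrable in $x$. Hence $F$ converges, giving (iv). Fatou's lemma gives (ii) and (iii). ∎

### C.3 Completion of the KL Sampling Bounds

*Proof of Theorem 1.* Parts (i) and (iii) of Lemma 2 give $A\le30\sqrt d\,w_5^4/r$. Every level $r$ in (3) is at least $\sigma^2/2$, so there
$$A\le\frac{60\sqrt d}{\sigma^2}\Big(D_5+\frac{\tau^2\sqrt{2d}}\sigma\Big)^4 .$$
Substitute this into (3) with $\lambda=\tau^2$. ∎

*Proof of Theorem 2.* Put $\bar w=D_4+\lambda\sqrt{2d}/\sigma_0$. For fixed $k$ and $u$, the level $r_k-\lambda u$ is uniform on an interval of length $\sigma_0^2$ inside $[\sigma_0^2/2,\infty)$. On that interval $w_4\le\bar w$.

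By Lemma 2(ii), the average of $J$ over the interval is at most $\bar w^4/\sigma_0^2$. By Lemma 2(i), the average of $A$ is at most $17\bar w^4/\sigma_0^2$. Take expectations in the definition of $\Delta(\sigma)$. ∎

## D Proof of Theorem 3

### D.1 An Entropy Bound for Gaussian Mixtures

**Lemma 3 (Centered Shifts Cost a Fourth Moment).** *Let $(U_1,U_2)$ be independent of $G$, with $\mathbb EU_1=0$. Then*
$$\operatorname{KL}\big(\mathcal L(U_1+U_2+G)\,\|\,\mathcal L(G)\big)\le48\,\mathbb E|U_1|^4+16\,\mathbb E|U_2|^2 .$$

*Proof.* Put $U=U_1+U_2$, $\Omega=\{|U|\le1\}$, $p=\mathbb P(\Omega)$ and $m=\mathbb E[|U|^2;\Omega^c]$. Note that $m\ge1-p$. By convexity, the divergence is at most $pK+m/2$, where $K$ is the divergence conditional on $\Omega$. The first term is absent if $p=0$.

Let $V,V'$ be independent copies of $U$ conditioned on $\Omega$. Bound KL by $\chi^2$ and use $e^z\le1+z+z^2$ on $[-1,1]$ to get
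$$K\le\mathbb Ee^{V\cdot V'}-1\le|\mathbb EV|^2+\mathbb E|V|^4 .$$
If $p\le\frac12$, then $p|\mathbb EV|^2\le p\le m$. Otherwise,
$$p|\mathbb EV|^2=p^{-1}\big|\mathbb EU-\mathbb E[U;\Omega^c]\big|^2\le4|\mathbb EU|^2+2m .$$
In both cases the divergence is at most $4|\mathbb EU|^2+3\,\mathbb E\min\{|U|^2,|U|^4\}$. Finally, $|\mathbb EU|^2\le\mathbb E|U_2|^2$ and $\min\{|U|^2,|U|^4\}\le16|U_1|^4+4|U_2|^2$. ∎

### D.2 Completion of the Dimension-Free Bound

Here $\lambda=0$ and $b=v$. Put $\delta=\sigma^2h$ and $r_k=\sigma^2+k\delta$ for $k\ge-1$. Since $N\ge2$, we have $r_{-1}\ge\sigma^2/2$. Let $M=D_4^4+16D_5^5/\sigma$.

*Step 1: telescoping.* For $u\in[0,h]$, regrouping the terms and applying Lemma 2(iv) gives
$$\begin{aligned}&\sum_{k=0}^{N-1}\big[F(t_k+u,r_{k-1})-F(t_k+u,r_k)\big]\\&\quad\le F(u,r_{-1})+\sum_{k=1}^{N-1}\big[F(t_k+u,r_{k-1})-F(t_{k-1}+u,r_{k-1})\big]\le M.\end{aligned}\tag{7}$$

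*Step 2: the comparison chain.* Fix $\zeta\in(0,\delta)$, and let $T_k$ be the map of Lemma 1 at $(t_k,r_k-\zeta)$. With fresh standard Gaussian vectors $G',G''$, set
$$X'=X_{t_k,r_k-\zeta},\qquad X=X'+\sqrt\zeta\,G',\qquad X^+=T_k(X')+\sqrt\zeta\,G'+\sqrt\delta\,G''.$$
Then $X\sim q_{t_k,r_k}$ and $X^+\sim q_{t_{k+1},r_{k+1}}$. Let $K_k$ be the conditional law of $X^+$ given $X$.

Write $V'=\mathbb E[D\mid X']$ and $V=\mathbb E[D\mid X]=v_{t_k,r_k}(X)$. Since $G'$ is independent of $(D,X')$, we have $\mathbb E[V'\mid X]=V$. Moreover,
$$X^+=X+h\widehat v_k(X)+\sqrt\delta\,(U_{1,k}+U_{2,k}+G''),$$
where
$$U_{1,k}=\frac{h(V'-V)}{\sqrt\delta},\qquad U_{2,k}=\frac{T_k(X')-X'-hV'+h(V-\widehat v_k(X))}{\sqrt\delta}.$$
Apply Lemma 3 conditionally on $X$. By (2),
$$\mathcal K_N\le48\sum_k\mathbb E|U_{1,k}|^4+16\sum_k\mathbb E|U_{2,k}|^2. \tag{8}$$

*Step 3: the centered term.* For vectors $x,z$,
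$$|x+z|^4-|x|^4-4|x|^2\,x\cdot z=(2x\cdot z+|z|^2)^2+2|x|^2|z|^2\ge\tfrac13|z|^4 .$$
The inequality follows by using $|x|^2|z|^2\ge(x\cdot z)^2$ and minimizing over $x\cdot z$.

Take $x=V$ and $z=V'-V$. The linear term has mean zero, and $F$ is nonincreasing in $r$, so
$$\mathbb E|V'-V|^4\le3\big[F(t_k,r_{k-1})-F(t_k,r_k)\big].$$
By (7), $\sum_k\mathbb E|U_{1,k}|^4\le3h^2M/\sigma^4$.

*Step 4: the remainder.* Lemma 1 gives
$$\sum_k\mathbb E|U_{2,k}|^2\le\frac{2\varepsilon_{\rm vel}^2}{\sigma^2}+\frac{2h^2}{3\sigma^2}\sum_k\int_0^hA(t_k+u,r_k-\zeta)\,du .$$
The left side of (8) does not depend on $\zeta$, so we may average over $\zeta\in(0,\delta)$. By Lemma 2(i), Lemma 2(ii) and (7), the last sum has average at most
$$\frac{16D_4^4}{\sigma^2}+\frac{hM}\delta\le\frac{17M}{\sigma^2}.$$
Therefore
$$\mathcal K_N\le\frac{32\varepsilon_{\rm vel}^2}{\sigma^2}+\Big(144+\frac{544}3\Big)\frac{h^2M}{\sigma^4},$$
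and the constant in parentheses is less than $330$. ∎

## E Proof of Theorem 4 and Proposition 1

Rescale so that $\sigma=1$, and put $\theta=\tau^2/2$. For a product coupling, the sampler factorizes and the KL errors add. In particular, appending zero coordinates cannot decrease $\mathcal K_N$. Let $\mathcal R$ denote the left side of Theorem 4.

### E.1 A Gaussian Example

Take $Y_0=Y_1=0$. Each coordinate of $\widehat Z_k$ is a centered Gaussian whose variance satisfies $V_0=1$ and $V_{k+1}=(1-\theta h)^2V_k+2\theta h$. Hence
$$V_N-1=\theta^2h^2\sum_{i=0}^{N-1}(1-\theta h)^{2i},\qquad\mathcal K_N=\frac d2\Big(\log V_N+\frac1{V_N}-1\Big). \tag{9}$$
Since $N(V_N-1)\to\theta(1-e^{-2\theta})/2$,
$$\mathcal R\gtrsim d\theta^2\qquad\text{for }\theta\ge1. \tag{10}$$

*Proof of Proposition 1.* For fixed $N$ and $\sigma$, Example 1 of Guan et al. gives one-dimensional couplings with arbitrarily small $D_5$ and $\mathcal K_N=\infty$ at $\tau=0$. Choose one with $D_5\le\kappa$ and append $d-1$ zero coordinates.

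The fields are continuous, so as $\tau\to0$ the first output coordinate converges in law to its version at $\tau=0$. By lower semicontinuity, its KL error exceeds any prescribed level for all $\tau$ below some $\tau_0>0$, which does not depend on $d$.

For $\tau\ge\tau_0$, (9) gives $V_N-1\ge\tau_0^4h^2/4$. The other coordinates then contribute at least a fixed positive multiple of $d-1$. ∎

### E.2 A Stationary Periodic Example

Put $\omega=\kappa/4\ge1$.

**Lemma 4 (Slowly Varying Euler Error).** *If $0<\theta\le\omega^2$, then $\mathcal R\gtrsim\omega^2(\omega+\theta)^2/(1+\theta)$.*

*Proof.* It suffices to take $d=2$. Let $\alpha\le1/12$ be a small universal constant, fixed in Step 4. Set
$$\eta=\alpha^3/\sqrt{1+\theta},\qquad\mathbb T=(\mathbb R/2\pi\mathbb Z)\times(\mathbb R/2\pi\eta^{-1}\mathbb Z).$$
Integrals in this proof use normalized Lebesgue measure.

*Step 1: the coupling.* On $\mathbb T$, give $(D,Y_0)$ the following joint law.

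| Value of $D$ | Sub-probability density of $Y_0$ |
|---|---|
| $(0,0)$ | $\frac14+\alpha e^{(1+\eta^2)/2}\cos(x_1+\eta x_2)$ |
| $(4\omega,0)$ | $\frac14$ |
| $(0,\omega)$ | $\frac14+\frac12\alpha e^{1/2}\sin x_1$ |
| $(0,-\omega)$ | $\frac14-\frac12\alpha e^{1/2}\sin x_1$ |

Each density is nonnegative and invariant under motion along its own displacement, and $|D|\le\kappa$. After smoothing, the density $\rho$ and flux $j=\rho v$ do not depend on $t$:
$$\rho=1+\alpha\cos(x_1+\eta x_2),\qquad j=\omega\,(1,\ \alpha\sin x_1).$$
The drift is $b=(j+\theta\nabla\rho)/\rho$. Let $\widehat P$ be the Euler transition operator on $\mathbb T$, and let $\widehat\rho_N$ be the density after $N$ steps from $\rho$.

To pass to $\mathbb R^2$, extend the four densities periodically, restrict them to a box of $n\times n$ periods, and normalize. Modulo the period lattice, the smoothed interpolant still has density $\rho$. Because $D$ is bounded, the new drift converges to $b$ uniformly over $t$ and over points of the box at distance at least $\sqrt n$ from its boundary.

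Fix $N$, and run the Euler chains for the two drifts with the same initial point and noise. Since $b$ is bounded and Lipschitz, both chains stay in that region with probability tending to one, and their difference tends to zero in probability. Data processing and lower semicontinuity give
$$\sup\mathcal K_N\ge\operatorname{KL}(\rho\,\|\,\widehat\rho_N). \tag{11}$$

*Step 2: the leading Euler error.* Let $P_t$ be the semigroup generated by $L=b\cdot\nabla+\theta\Delta$. We have
$$\rho Lf=j\cdot\nabla f+\theta\operatorname{div}(\rho\nabla f),\qquad\operatorname{div}j=0,$$
so $\rho$ is invariant. In this step all parameters except $h$ are fixed. Taylor expansion gives
$$(\widehat P-P_h)f=\tfrac12h^2\Lambda f+O(h^3),\qquad\Lambda f=b^\top(\nabla^2f)b+2\theta\,b\cdot\nabla\Delta f+\theta^2\Delta^2f-L^2f,$$
in supremum norm, uniformly over bounded subsets of $C^\infty(\mathbb T)$. Since $\int\rho L\Delta f=\int\rho L^2f=0$,
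$$\int\rho\,\Lambda f=B(f):=\int\big(\rho\,b^\top(\nabla^2f)b-\theta^2\Delta\rho\,\Delta f\big).$$

Now use the identity
$$\widehat P^k-P_{t_k}=\sum_{i<k}\widehat P^i(\widehat P-P_h)P_{t_k-t_{i+1}}.$$
It first shows that $\int\rho\widehat P^kf=\int\rho f+O(h)$, uniformly in $k\le N$. Apply this estimate to the functions $\Lambda P_tf$ in the same identity with $k=N$. For smooth $f$, we obtain
$$N\int(\widehat\rho_N-\rho)f\ \longrightarrow\ \frac12B\Big(\int_0^1P_tf\,dt\Big). \tag{12}$$

*Step 3: an almost invariant function.* From here on, implicit constants are universal. Use the measure-preserving coordinates
$$z=x_1,\qquad y=\eta(x_2+\alpha\cos x_1)$$
on $(\mathbb R/2\pi\mathbb Z)^2$. In these coordinates,
$$\partial_1=\partial_z-\eta\alpha\sin z\,\partial_y,\qquad\partial_2=\eta\,\partial_y,\qquad j\cdot\nabla=\omega\,\partial_z .$$
Also $\rho=\rho_0+O(\eta)$ in $C^2$, where $\rho_0=1+\alpha\cos(z+y)$.

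We solve
$$\omega g+\theta\,\partial_z(\rho_0g)=-\omega\alpha\sin z. \tag{13}$$
This is equivalent to $g=g_0-\alpha\Pi(\cos(z+y)\,g)$, where
$$g_0=-\omega\alpha\operatorname{Im}\frac{e^{iz}}{\omega+i\theta},\qquad\Pi=\theta\partial_z(\omega+\theta\partial_z)^{-1}.$$
Consider the Fourier norm $\|g\|_*=\sum_{m,n}2^{|m|+|n|}|\widehat g(m,n)|$, which controls derivatives of every fixed order. In this norm $\Pi$ has norm at most $1$, and multiplication by $\cos(z+y)$ has norm at most $4$. A Neumann series therefore gives a smooth real solution with
$$\|g\|_*\lesssim\frac{\alpha\omega}{\omega+\theta},\qquad\|g-g_0\|_*\lesssim\frac{\alpha^2\omega}{\omega+\theta}. \tag{14}$$

By (13), $g$ has mean zero in $z$. Let $\psi$ be the mean-zero $z$-antiderivative of $g+\alpha\sin z$, and define
$$\Phi(y)=\frac{\omega\sin y-\theta\cos y}{\omega+\theta},\qquad\chi=\Phi(y)+\eta\,\Phi'(y)\,\psi(z,y).$$
Then $\partial_1\chi=\eta\Phi'g+O(\eta^2)$ and $\partial_2\chi=\eta\Phi'+O(\eta^2)$, both in $C^1$ with respect to $(z,y)$. The identity $j\cdot\nabla\chi=\omega\eta\Phi'(g+\alpha\sin z)$ is exact. Hence (13) gives
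$$\rho L\chi=\eta\Phi'\big[\omega g+\omega\alpha\sin z+\theta\partial_z(\rho_0g)\big]+O(\theta\eta^2)=O(\theta\eta^2). \tag{15}$$

*Step 4: evaluating $B(\chi)$.* We have $\partial_{11}\chi=\eta\Phi'\partial_zg+O(\eta^2)$, and the other second derivatives of $\chi$ are $O(\eta^2)$. Since $|b|\lesssim\omega+\theta$,
$$B(\chi)=\eta\int\Phi'(y)\,(\partial_zg)\,Q+O\big(\eta^2(\omega+\theta)^2\big),$$
where
$$Q=\frac{(\omega+\theta\partial_z\rho_0)^2}{\rho_0}-\theta^2\partial_z^2\rho_0=\omega^2-\alpha\operatorname{Re}\big[(\omega-i\theta)^2e^{i(z+y)}\big]+O\big(\alpha^2(\omega+\theta)^2\big).$$
The constant $\omega^2$ contributes nothing, because $\partial_zg$ has mean zero in $z$. Using $\partial_zg_0=-\omega\alpha\operatorname{Re}[e^{iz}/(\omega+i\theta)]$ and (14), the $z$-average of $(\partial_zg)Q$ is
$$\tfrac12\omega\alpha^2(\omega\cos y+\theta\sin y)+O\big(\alpha^3\omega(\omega+\theta)\big).$$
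The condition $\theta\le\omega^2$ gives $\eta(\omega+\theta)\le2\alpha^3\omega$. Integrating against $\Phi'$ therefore yields
$$B(\chi)=\frac{\eta\omega\alpha^2(\omega^2+\theta^2)}{4(\omega+\theta)}+O\big(\eta\alpha^3\omega(\omega+\theta)\big).$$
Fix $\alpha$ small enough that the remainder is at most half the main term. Then
$$B(\chi)\gtrsim\frac{\omega(\omega+\theta)}{\sqrt{1+\theta}}. \tag{16}$$

*Step 5: a terminal test function.* The Laplacian on $\mathbb T$ has spectral gap $\eta^2$, and $\max\rho\le2\min\rho$. For $f$ with $\int\rho f=0$, it follows that
$$\frac d{dt}\int\rho(P_tf)^2=-2\theta\int\rho|\nabla P_tf|^2\le-\theta\eta^2\int\rho(P_tf)^2 .$$
Thus $f=-\sum_{n\ge0}P_nL\chi$ converges in $L^2(\rho)$. By (15) and $\theta\eta^2\le1$,
$$\|f\|_{L^2(\rho)}\lesssim\frac{\theta\eta^2}{1-e^{-\theta\eta^2/2}}\lesssim1 .$$
Since $f=-L\chi+P_1f$, parabolic regularity shows that $f$ is smooth. Moreover,
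$$(I-P_1)\int_0^1P_tf\,dt=-\int_0^1P_tL\chi\,dt=(I-P_1)\chi .$$
So $\int_0^1P_tf\,dt-\chi$ is constant, and the limit in (12) equals $B(\chi)/2$.

Cauchy–Schwarz and the inequality $\int(\sqrt\rho-\sqrt{\widehat\rho_N})^2\le\operatorname{KL}(\rho\|\widehat\rho_N)$ give
$$\Big(\int(\widehat\rho_N-\rho)f\Big)^2\le2\operatorname{KL}(\rho\,\|\,\widehat\rho_N)\int(\rho+\widehat\rho_N)f^2 .$$
By Step 2, the last integral tends to $2\|f\|_{L^2(\rho)}^2\lesssim1$. Combining (11), (12) and (16) proves the lemma. ∎

### E.3 Completion of the Lower Bound

*Proof of Theorem 4.* If $\theta>\omega^2$, then (10) gives $\mathcal R\gtrsim\omega^4$, which suffices.

If $\theta\le\omega^2$, Lemma 4 gives both $\mathcal R\gtrsim\omega^3$ and $\mathcal R\gtrsim\omega^4/(1+\theta)$. For $\theta\le1$, the second bound has order $\omega^4$. For $1<\theta\le\omega^2$, combine it with (10):
$$\mathcal R\gtrsim(\omega^4/\theta)^{2/3}(d\theta^2)^{1/3}=d^{1/3}\omega^{8/3}.$$
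Since $\omega=\kappa/4$, the theorem follows. ∎
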